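# The Limits of Adaptive Learning Rate Rescaling in a Power-Law Random-Feature Model: Stability, Steering & Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient normalization accelerates SGD only until stability intervenes. We ask what the best possible scalar learning-rate rule can do instead. The setting is online SGD in a Gaussian power-law random-feature model with noiseless labels, data exponent $b>1$, and a Gaussian teacher with exponent $(1-b)/2<a<1/2$. Width $N$ and batch size $B$ are polynomial in the number of steps $T$. A rule may use the whole past, the current residuals and the current gradient norm without restriction. Any other information about the current batch may change the step by a relative amount at most $\varepsilon$. We prove that, up to a factor $T^{o(1)}$, the best attainable loss is $K_*^{-(2a+b-1)}$, where

$$K_*=\min\Big\{N,\ \max\big\{(T\min\{T,B^{b/2}\})^{1/b},\ \varepsilon^2T\big\}\Big\}.$$

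Unrestricted rules obey the same law with $\varepsilon=1$. Thus norm-based adaptivity never beats the best preset schedule in exponent. In contrast, one bit per step about the gradient's direction multiplies the fixed-batch exponent by $b$, using a rule that knows the feature covariance but not the teacher. For $b\ge2$, no polynomial batch size improves on this.

## 1. Introduction

An optimizer chooses a direction and a distance. Lavie, Lauditi and Pehlevan [1] studied the second choice on its own, through normalized SGD in a power-law random-feature model. Their mean-field analysis shows that normalization raises the SGD loss exponent $r<1$ to $2r/(1-r)$ for a while. The effective learning rate then meets a ceiling set by width, minibatch noise or curvature, and the gain disappears.

This could be a weakness of one rule or a limit of all scalar rescaling. A general rule can cross the stability threshold, let the loss grow, and recover later. It can also choose its step after seeing the batch, which correlates the step with the noise. A stationary analysis covers neither possibility.

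> *What is the best scaling law that any scalar learning-rate rule can achieve, and how does it depend on batch size, width, and what the rule can see?*

We answer this at the level of exponents, for the noiseless Gaussian model of Section 2 with $b>1$, $r<1$, and polynomial $N$ and $B$. Our contributions are:

- **A lower bound for all rules.** It needs no boundedness, smoothness or sign condition on the steps, and it holds even if the rule knows the teacher.
- **A limit on norm feedback.** No rule built from the past, the current residuals and the current gradient norm beats the exponent $r$ at fixed batch size, or $2r$ at any polynomial batch size.
- **A steering phase.** An arbitrarily small fixed modulation of the step, chosen by one comparison of inner products, gives the exponent $br$. The rule uses the feature covariance and an auxiliary regression.
- **The value of batch size and width.** We obtain the optimal number of steps to a target loss for every modulation strength. For unrestricted rules and $b\ge2$, its exponent does not depend on the batch size.

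The constructions show that the lower bound is tight. They are not proposed as practical optimizers.

### 1.1 Related Work

**Scaling laws and learning rates.** The SGD law in this model is developed in [2, 3, 4]. Bordelon and Mori [5] optimize preset schedules under a stability cap. Collins-Woodfin et al. [6] derive risk curves for adaptive rates that are bounded, regular and concentrating. These two papers and [1] are the closest to our question. Shen and Li [7] study the value of feedback for averaging and batching when the rates are prescribed.

**Long steps.** Acceleration by Chebyshev steps is classical. We use the stable ordering of Lebedev and Finogenov, as analyzed by Agarwal, Goel and Zhang [9]. For exact gradients, Velikanov and Yarotsky [8] obtain the exponent $2r$ with preset steps and $(2+b)r$ with conjugate gradients. Long steps under noise are studied in [11, 12]. Logarithmic potentials were used to design random step sizes in [10]. We use one for a lower bound, in the spirit of data-rate theorems in control [19].

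**Changing the direction or the data.** Momentum, preconditioning and data reuse can improve exponents [13, 14, 15]. Our steering rule borrows the idea of favoring well-aligned random updates from example reweighting [16], machine teaching [17] and online vector balancing [18]. Here only one scalar per batch is available, however large the batch.

## 2. Model

We use the dimension-free version of the model in [1], with a Gaussian teacher as in [4]. Inputs are $\psi\sim\mathcal N(0,\Lambda)$ with $\Lambda=\mathrm{diag}(k^{-b})_{k\ge1}$. Labels are $y=\langle\beta,\psi\rangle$, with independent $\beta_k\sim\mathcal N(0,k^{-2a})$. The features are $x=A\psi/\sqrt N$, where $A$ has $N$ rows of independent standard Gaussians. Their covariance is $H=A\Lambda A^\top/N$. Throughout,

$$b>1,\qquad \tfrac{1-b}2<a<\tfrac12,\qquad p:=2a+b-1,\qquad r:=p/b\in(0,1).$$

At step $t$, a fresh batch of $B$ examples gives residuals $e_{t,i}=\langle w_t,x_{t,i}\rangle-y_{t,i}$. Starting from $w_0=0$,

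$$g_t=\frac1B\sum_{i=1}^Be_{t,i}x_{t,i},\qquad w_{t+1}=w_t-\eta_tg_t,\qquad L_t=\mathbb E_\psi(\langle w_t,x\rangle-y)^2 .$$

The *past* at step $t$ consists of $A$, $\beta$, all earlier batches, and any independent random seed.

**Definition.** A *rule* chooses $\eta_t\in\mathbb R$ as a measurable function of the past and the current batch. It has *depth* $\varepsilon\in[0,1)$ if

$$\eta_t=\bar\eta_t(1+\varepsilon_t),\qquad|\varepsilon_t|\le\varepsilon,$$

where $\bar\eta_t$ depends only on the past, the residual vector $e_t$ and the norm $|g_t|$. By convention, every rule has depth $1$.

Depth $0$ includes normalized SGD, norm clipping, AdaGrad-Norm and stochastic Polyak steps, each with an arbitrary schedule.

## 3. The Optimal Scaling Law

Define

$$K_{\rm long}=\big(T\min\{T,B^{b/2}\}\big)^{1/b},\qquad K_*=\min\big\{N,\max\{K_{\rm long},\varepsilon^2T\}\big\}.$$

**Theorem 1.** *In the model of Section 2, fix $c_*\ge1$ and $\delta>0$. Let $T\to\infty$ with $1\le B\le T^{c_*}$, $T^{1/c_*}\le N\le T^{c_*}$ and $\varepsilon=\varepsilon(T)\in[0,1]$.*

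1. *Uniformly over rules of depth $\varepsilon$, with probability $1-o(1)$,*
$$\min_{t\le T}L_t\ge T^{-\delta}K_*^{-p}.$$
2. *Some rule of depth $\varepsilon$ with nonnegative steps satisfies $L_T\le T^{\delta}K_*^{-p}$ with probability $1-o(1)$. It uses only the observed data, $H$, and the parameters $a,b,T,B,N,\varepsilon,\delta,c_*$. If $K_{\rm long}\ge\varepsilon^2T$, a preset schedule suffices.*

Part 1 is proved in Appendix B and Part 2 in Appendices C and D. The quantity $K_*$ counts the modes that can be learned. Apart from width, three mechanisms determine it. We describe them informally here.

**Curvature limits how often long steps occur.** Learning $K$ modes by gradient drift requires $\sum_t\eta_t\approx K^b$. A step of size $\eta$ amplifies the sharp modes, and undoing this takes about $\sqrt\eta$ further steps. Hence $\sum_t\sqrt{\eta_t}\lesssim T$.

**Noise limits how long they can be.** A step of size $\eta$ injects noise of relative size $\eta^{1/b}/B$ into the modes it is meant to learn. Steps beyond $B^b$ are therefore unproductive. The two limits together give $K_{\rm long}$.

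**Steering puts the noise to use.** Lengthening favorable steps by a fraction $\varepsilon$ removes a fraction $\varepsilon^2/K$ of the error in $K$ chosen modes per step, regardless of their curvature. This gives $\varepsilon^2T$. At large batch size there is too little noise to steer with. Our rule generates it by keeping the sharpest modes excited, and damps them at the end.

Part 1 shows that no combination of these mechanisms beats the better of $K_{\rm long}$ and $\varepsilon^2T$.

## 4. Acceleration, Batch Size and Width Speedups

The statements in this section follow by substitution in Theorem 1. They hold under its assumptions and up to subpolynomial factors.

### 4.1 Lasting Acceleration

Take $N=T^2$, $B=\lceil T^\theta\rceil$ and $\varepsilon=T^{-\phi}$. The optimal loss exponent is

$$r\cdot\max\big\{1+\min\{1,b\theta/2\},\ b(1-2\phi)\big\}.$$

| Rule | Fixed batch | $B\ge T^{2/b}$ |
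|---|---|---|
| Depth $0$ | $r$ | $2r$ |
| Fixed depth $\varepsilon>0$, or unrestricted | $br$ | $\max\{b,2\}\,r$ |

At fixed batch size, modulation starts to improve the exponent at $\varepsilon\approx T^{-(b-1)/(2b)}$.

No depth-$0$ rule sustains the normalized-flow exponent $2r/(1-r)$. An unrestricted rule can reach it exactly when $b(1-r)\ge2$, that is, when $a\le-1/2$.

For the CIFAR-5M exponents measured in [1], $b=1.81$ and $p=0.17$, the model's limits are about $0.095$ for norm feedback at fixed batch size, $0.17$ with steering, and $0.19$ with large batches. The transient exponent $0.21$ exceeds all three.

### 4.2 Batch and Width Speedups

Reaching loss $K^{-p}$ requires width $K$. Given that width, the optimal number of steps is

$$T_*=\min\Big\{\frac K{\varepsilon^2},\ \frac{K^b}{\min\{B,K\}^{b/2}}\Big\}.$$

Further width gives no polynomial speedup.

At depth $0$, batching gives a speedup $B^{b/2}$ up to $B=K$. This is superlinear when $b>2$, unlike the stationary speedup found in [1].

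For unrestricted rules with $b\ge2$, we have $T_*=K$ at every polynomial batch size. For $b<2$, increasing the batch helps only in the window $K^{2-2/b}<B<K$.

## 5. Outlook

In this model, the breakdown found in [1] is shared by every norm-based rule at fixed batch size. Lasting acceleration requires either growing batches or steps correlated with the direction of the current gradient.

The theorem concerns exponents and the SGD iterates themselves. It does not address constant factors, averaged outputs, exact gradients or feature learning. It also counts steps rather than the work needed to choose them, which is substantial for our steering rule. A natural next question is how much of the steering gain survives with $O(N)$ memory and no knowledge of $H$.

## Appendix A. Reduced Dynamics and Spectral Estimates

Set $R=T^\varrho$, where $\varrho>0$ is a small constant chosen last, and let $T$ be large. The constants $c,C$ may change from line to line. Multiplicative constants may depend on $\varrho$, but the exponent in $R^C$ never does. "Whp" means with probability $1-o(1)$, uniformly over rules.

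### A.1 Coordinates

Condition on $A$ and $\beta$. Let $\mu_1\ge\dots\ge\mu_N>0$ be the eigenvalues of $H$, let $w^*$ minimize the loss, and let $\sigma^2$ be the minimum. In the eigenbasis put

$$u_k=\sqrt{\mu_k}\,(w-w^*)_k\ \ (k\le N),\qquad u_{N+1}=\sigma,\qquad M=\mathrm{diag}(\mu_1,\dots,\mu_N,0).$$

Then $L=|u|^2$, and the residuals are $e_i=\langle u,z_i\rangle$ for independent standard Gaussian vectors $z_i\in\mathbb R^{N+1}$.

Let $\hat u=u/|u|$, $\chi=|e|/|u|$ and $\zeta=\sum_ie_iz_i/|e|$. Splitting each $z_i$ along $\hat u$ gives

$$\zeta=\chi\hat u+\xi .$$

Given the past, $\chi^2$ is chi-squared with $B$ degrees of freedom, and $\xi$ is a standard Gaussian on $\hat u^\perp$ independent of $e$. With $s=\eta|e|/B$ and $\tilde\eta=s\chi/|u|$, one step is

$$u^+=u-sM\zeta=(I-\tilde\eta M)u-sM\xi. \tag{A.1}$$

Also $|g|^2=|e|^2q/B^2$, where $q=\langle\zeta,M\zeta\rangle$.

For a preset step $\eta$, the moments $m_k=\mathbb Eu_k^2$ and their sum $\mathcal L$ satisfy

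$$m_k^+\le(1-\eta\mu_k)^2m_k+2\eta^2\mu_k^2\mathcal L/B, \tag{A.2}$$

because $z_k\langle z,u\rangle$ has mean $u_k$ and variance $|u|^2+u_k^2$.

### A.2 Spectrum and Teacher

We use two published estimates. First, by [4, Section 6], with probability $1-e^{-\Omega(N)}$,

$$c_0k^{-b}\le\mu_k\le C_0k^{-b}\qquad(k\le N). \tag{A.3}$$

Appendices B–D work on this event. Second, by [20], the sample covariance of $N$ independent centered Gaussians with covariance $\Sigma$ satisfies

$$\mathbb E\|\hat\Sigma-\Sigma\|\le C\big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/N}+\operatorname{tr}\Sigma/N\big).$$

Define

$$\mathcal A(x)=\sum_{k\le N+1}\frac{u_k(0)^2}{1+x\mu_k}=\min_w\big\{L(w)+|w|^2/x\big\}.$$

Let $x_j=e^{j/R}$. *Band* $j$ consists of the modes with $x_j\le1/\mu_k<x_{j+1}$. Write $n_j$ for its size and $E_j(t)$ for the sum of $u_k(t)^2$ over it.

**Lemma A.**

1. *$\mathbb E\mathcal A(x)\le C\min\{N,x^{1/b}\}^{-p}$ for $x\ge1$.*
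2. *Whp, $\sigma^2\ge N^{-p}/R$.*
3. *If $X^{1/b}\le N/R^8$, then whp every band with $R^{10b}\le x_j\le X$ has $n_j\ge x_j^{1/b}/R^2$ and $E_j(0)\ge x_j^{-r}/R^5$.*

*Proof.* (1) Let $m=\lfloor\min\{N/3,x^{1/b}\}\rfloor$. Take the shortest $w$ for which $A^\top w/\sqrt N$ matches the first $m$ coordinates of $\beta$. The inverse Wishart mean gives

$$\mathbb E|w|^2=\frac N{N-m-1}\sum_{k\le m}k^{-2a}\le Cm^{1-2a}.$$

This $w$ is independent of the other columns of $A$. Hence $\mathbb EL(w)=\sum_{k>m}k^{-b}(k^{-2a}+\mathbb E|w|^2/N)\le Cm^{-p}$. Also $\mathbb E|w|^2/x\le Cm^{-p}$.

(2) Let $f=\Lambda^{1/2}\beta$ and $\mathcal K=\Lambda^{1/2}A^\top A\Lambda^{1/2}/N$. Let $\varphi_k$ be the unit eigenvector of $\mathcal K$ with eigenvalue $\mu_k$. Then $u_k(0)^2=\langle\varphi_k,f\rangle^2$, and $\sigma$ is the distance from $f$ to the span of the $\varphi_k$. Since $\operatorname{Var}f_k=k^{-p-1}$, we have $\mathbb E_\beta\sigma^2\ge\sum_{k>N}k^{-p-1}$.

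A nonnegative quadratic form $Q$ in centered Gaussians satisfies $\mathbb Ee^{-\lambda Q/\mathbb EQ}\le(1+2\lambda)^{-1/2}$. Therefore

$$\mathbb P(Q\le t\,\mathbb EQ)\le\sqrt{et}, \tag{A.4}$$

which proves (2).

(3) Put $\kappa=1/(16X)$. Apply [20] with $\Sigma=\Lambda(\Lambda+\kappa)^{-1}$, whose trace is at most $CX^{1/b}$. Whp,

$$(1-R^{-3})(\Lambda+\kappa)\preceq\mathcal K+\kappa\preceq(1+R^{-3})(\Lambda+\kappa).$$

Thus $\mu_k=k^{-b}(1+O(R^{-3}))$ whenever $k^{-b}\ge\kappa$, and so $n_j\ge cx_j^{1/b}/R$.

For $\varphi$ in band $j$, inverting the operator inequality gives $\langle\varphi,(\Lambda+\kappa)^{-1}\varphi\rangle\le4x_j$. At least half of its squared mass therefore lies on coordinates with $k^{-b}>1/(16x_j)$. It follows that $\mathbb E_\beta E_j(0)\ge cn_jx_j^{-(p+1)/b}\ge cx_j^{-r}/R$. Apply (A.4) with $t=R^{-3}$ and take a union bound over the $O(R\log T)$ bands. ∎

## Appendix B. The Lower Bound

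Fix $\gamma>0$ small in terms of $\delta$, and take $\varrho$ small in terms of $\gamma$. Let $K_0=\max\{K_{\rm long},\varepsilon^2T\}$. Choose $K\in[K_0T^\gamma,2K_0T^\gamma]$ so that $X=K^b$ is one of the $x_j$.

If $N\le KT^\gamma$, Part 1 follows from Lemma A(2). Assume otherwise, and condition on Lemma A(3). From now on, "band" means one with $R^{10b}\le x_j\le X$, so $n_j\ge R^8$. It suffices to prove that whp

$$L_t\ge X^{-r}R^{-6}\qquad\text{for all }t\le T. \tag{B.1}$$

Let $\mathcal G_t$ be generated by the past, $e_t$ and $q_t$. Barred quantities are computed from $\bar\eta_t$ and are $\mathcal G_t$-measurable. We measure the size of a step by

$$h_t=|s_t|\sqrt B/|u(t)|.$$

Whp $\chi_t\le R\sqrt B$ for all $t$, so $|\tilde\eta_t|\le Rh_t$. If $B\ge R$, then whp also $h_t/2\le|\tilde\eta_t|\le2h_t$ for all $t$.

### B.1 The Norm Reveals Little About the Noise

**Lemma B.1.** *Condition on the past and $e$. Let $v$ be supported on band $j$ with $|v|\le1$. For every fixed $m\ge1$,*

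$$\big\|\mathbb E[\langle v,\xi\rangle\mid q]\big\|_{L^m}\le C_m\Big((\chi+1)\frac{\sqrt{E_j}}{|u|}+\frac1{x_j}\Big).$$

*Proof.* Fix an integer $d>4m$. Let $Q$ project onto a $d$-dimensional subspace of $\hat u^\perp$ within the first $d+1$ coordinates. Put

$$v'=v-\langle v,\hat u\rangle\hat u,\qquad W=QM\zeta,\qquad U=\langle Mv',\zeta\rangle\,W/|W|^2 .$$

The Gaussian vector $W$ has covariance at least $(QMQ)^2\succeq\mu_{d+1}^2Q$. Its negative moments of order less than $d$ are therefore bounded, whatever its mean.

Since $\langle M\zeta,v'-U\rangle=0$, the field $v'-U$ on $\hat u^\perp$ is tangent to the level sets of $q$. Gaussian integration by parts against smooth functions of $q$ gives

$$\mathbb E[\langle v,\xi\rangle\mid q]=\mathbb E[\langle\xi,U\rangle-\operatorname{div}U\mid q].$$

The singular set $\{W=0\}$ has codimension $d>2$ and contributes no boundary term. Direct differentiation shows that

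$$|\langle\xi,U\rangle|+|\operatorname{div}U|\le\frac{|Mv'|}{|W|}+|\langle Mv',\zeta\rangle|\Big(\frac{|Q\xi|}{|W|}+\frac C{|W|^2}\Big).$$

By Hölder's inequality, the $L^m$ norm of this is at most $C_m(|Mv'|+\chi|\langle Mv',\hat u\rangle|)$. Finally, $|Mv'|\le1/x_j+\mu_1\sqrt{E_j}/|u|$ and $|\langle Mv',\hat u\rangle|\le2\mu_1\sqrt{E_j}/|u|$. ∎

### B.2 Evolution of a Band

Define

$$f_j(\eta)=\log\max\Big\{\min_{x_j\le x\le x_{j+1}}\Big|1-\frac{|\eta|}x\Big|,\ \frac1{2\sqrt B}\Big\},\qquad d_j(t)=\min\Big\{\frac1{n_j},\ \frac{h_t+1}{x_j}+\frac{\varepsilon^2}{n_j}\Big\}.$$

**Lemma B.2.** *Whp, for all bands and all $t<t'\le T$,*

$$E_j(t+1)\ge c\,s_t^2n_j/x_j^2, \tag{B.2}$$

$$\log\frac{E_j(t')}{E_j(t)}\ge-\frac12+\sum_{t\le i<t'}\big(2f_j(\tilde\eta_i)-R^3d_j(i)\big). \tag{B.3}$$

*Proof.* Drop the indices. Let $Y$ and $\Xi$ be the components of $u$ and $xM\xi$ in the band, and let $\alpha=s/(x|Y|)$. Then

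$$Y^+=(I-\tilde\eta M)Y-\alpha|Y|\,\Xi .$$

Except with probability $Ce^{-cR^2}$, we have $|\Xi|^2\ge c_1n$ with $c_1=1/8$, and the projection of $\Xi$ onto $\operatorname{span}(Y,MY)$ has length at most $R$. Assume this at all times and in all bands.

The two terms of $Y^+$ are then nearly orthogonal, *whatever step is chosen*:

$$|Y^+|^2\ge(1-CR^2/n)\max\big\{|(I-\tilde\eta M)Y|^2,\ \alpha^2|Y|^2|\Xi|^2\big\}.$$

This gives (B.2). If the minimum in the definition of $f$ is at most $1/2$, then $|\tilde\eta|\ge x/2$. In that case $|s|\ge x|Y|/(2R\sqrt B)$, and (B.2) gives $E^+/E\ge1/B$. Every step therefore satisfies

$$\log(E^+/E)\ge2f(\tilde\eta)-CR^2/n. \tag{B.4}$$

This proves (B.3) when $\varepsilon>1/2$.

Suppose $\varepsilon\le1/2$. Call a step *short* if $\bar h\le x/n$. The other steps have $d\ge1/(2n)$, so (B.4) covers them. A short step has $f(\tilde\eta)\le0$, $|\tilde\eta|/x\le2R/n$, and $(h+1)/x+\varepsilon^2/n\le Cd$.

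Put $G=\langle Y/|Y|,\Xi\rangle$, so that $|G|\le R$. For a short step, the triangle inequality gives

$$\log(E^+/E)\ge\log(1-2\alpha G+c_1n\alpha^2)-CRh/x .$$

Let $\mathbf 1$ indicate that the step is short and $|\bar\alpha|\le4R/(c_1n)$. For a short step with $\mathbf 1=0$, the logarithm on the right is nonnegative.

If $\mathbf 1=1$, then $z=-2\alpha G+c_1n\alpha^2$ satisfies $|z|\le8R|\alpha|\le1/2$. Hence

$$\log(1+z)\ge z-z^2\ge-2\bar\alpha G-2\varepsilon R|\bar\alpha|+\tfrac15c_1n\bar\alpha^2\ge-2\bar\alpha G+\tfrac1{10}c_1n\bar\alpha^2-C\varepsilon^2R^2/n .$$

Let $\tilde G=G\,1_{\{|G|\le R\}}$ and $\bar G=\mathbb E[\tilde G\mid\mathcal G]$. Apply Lemma B.1 with $v=xMY/|Y|$ and $m$ large. Markov's inequality, which also controls the truncation error, shows that whp, at all times and in all bands,

$$|\bar G|\le R\big((\chi+1)|Y|/|u|+1/x\big).$$

Consequently $\mathbf 1\,|\bar\alpha\bar G|\le CR^2(h+1)/x$.

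It remains to control $\tilde G-\bar G$. Put $\lambda=c_1n/(20R^2)$. By Hoeffding's lemma conditional on $\mathcal G_i$,

$$\exp\Big(\lambda\sum_{t\le i<t'}\mathbf 1_i\big[2\bar\alpha_i(\tilde G_i-\bar G_i)-\tfrac1{10}c_1n\bar\alpha_i^2\big]\Big)$$

is a supermartingale in $t'$. The sum exceeds $1/2$ with probability at most $e^{-\lambda/2}\le e^{-cR^6}$. A union bound over bands and pairs of times completes the proof. ∎

The rest of the argument is deterministic. Define a clock by

$$\tau(t,t')=\sum_{t\le i<t'}(h_i+h_*),\qquad h_*=1+\varepsilon^2K^{b-1}.$$

Note that $Th_*\le2T^{-\gamma}X$ and $\varepsilon^2/n_j\le R^2h_*/x_j$. From (B.3),

$$\tau(t,t')\le x_j/R^6\quad\Longrightarrow\quad E_j(t')\ge E_j(t)/2. \tag{B.5}$$

Suppose that (B.1) fails at a time $t_*$. Then every band has $E_j(t_*)\le E_j(0)/R$.

### B.3 The Curvature Budget

**Lemma B.3.** *If $B\ge R$, then*

$$\sum_{t<t_*}\min\{h_t,X\}^{1/2}\le R^C\big(T+T^{-\gamma}X^{1/2}\big).$$

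*Proof.* Put $\varsigma=1/2-\varrho$ and $w_j=\int_{x_j}^{x_{j+1}}x^{\varsigma-1}dx$. We first show that, for $\eta\ge0$,

$$\sum_jw_jf_j(\eta)\ge c\min\{\eta,X\}^\varsigma-R^C. \tag{B.6}$$

If $\eta\ge6X$, every $f_j$ is at least $\log2$, and (B.6) follows. Otherwise we use the classical Mellin integral

$$\int_0^\infty x^{\varsigma-1}\log|1-\eta/x|\,dx=\frac\pi\varsigma\cot(\pi\varsigma)\,\eta^\varsigma ,$$

whose coefficient is positive because $\varsigma<1/2$.

Let $[X_0,X_1]$ be the interval covered by the bands. Removing $[0,X_0]$ from the integral costs at most $R^C$. If $\eta\le2X_1$, the integrand is nonpositive beyond $X_1$, so removing that part costs nothing. If $\eta>2X_1$, the integral over $[X_0,X_1]$ increases with $\eta$. In both cases the restricted integral obeys the bound in (B.6).

Now replace the integral by the sum. The at most five bands within distance $2/R$ of $\eta$ on the logarithmic scale cost at most $C\eta^\varsigma\log T/R$, since $f_j\ge-\log(2\sqrt B)$. On every other band, the logarithm oscillates by at most $C\eta/(R|x_j-\eta|)$. These oscillations have weighted sum at most $C\eta^\varsigma\log R/R$. This proves (B.6).

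Next write $\hat h=\min\{h,X\}$. For $1\le x\le X$, a weighted geometric mean gives

$$x^\varsigma\min\{x^{-1/b},(h+1)/x\}\le(\hat h+1)^{\varsigma-1/(2b)}.$$

Since $1/n_j\le R^2x_j^{-1/b}$, it follows that

$$R^3\sum_jw_jd_j(t)\le R^6\big((\hat h_t+1)^{\varsigma-1/(2b)}+1+\varepsilon^2K^{b/2-1}\big)\le\frac{\hat h_t^\varsigma}R+R^C\big(1+\varepsilon^2K^{b/2-1}\big).$$

Sum (B.3) on $[0,t_*)$ with weights $w_j$. Every band has shrunk by a factor of at least $R$, so $\sum_{t,j}w_j(2f_j-R^3d_j)\le0$. Together with (B.6), this gives

$$\sum_{t<t_*}\hat h_t^\varsigma\le R^CT\big(1+\varepsilon^2K^{b/2-1}\big).$$

Finally use $\hat h^{1/2}\le X^\varrho\hat h^\varsigma\le R^C\hat h^\varsigma$ and $\varepsilon^2T\le KT^{-\gamma}$. ∎

**The case $B^{b/2}\ge T$.** Here $X\ge T^{2+\gamma}$. Lemma B.3 rules out any $h_t\ge X$ before $t_*$ and gives

$$\sum_{t<t_*}h_t\le\Big(\sum_{t<t_*}h_t^{1/2}\Big)^2\le R^CT^{-\gamma}X.$$

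Thus $\tau(0,t_*)\le X/R^6$. This contradicts (B.5) for the band with $x_j=X$.

### B.4 The Noise Budget

It remains to treat $B^{b/2}<T$. Here $X\ge T^{1+\gamma}B^{b/2}$ and $K\ge BT^\gamma$.

Let $E(t)$ be the energy of the band with $x_j=X$. Let $t_2\le t_*$ be the first time at which $E<E(0)/2$. Let $t_1$ be the last time before $t_2$ at which $E\ge E(0)$. For $t_1\le t<t_2$, we have $L_t\ge E(0)/2$ and $E(t+1)<E(0)$. By (B.2),

$$s_t^2\le CE(0)X^2R^2/K,\qquad h_t\le CRT^{-\gamma/2}X. \tag{B.7}$$

Put $\tau_*=X/R^6$. By (B.5), $\tau(t_1,t_2)>\tau_*$. Each increment of the clock is $o(\tau_*)$, so some $t_3\le t_2$ satisfies

$$\tau_*<\tau(t_1,t_3)\le2\tau_*.$$

We show that the steps in $[t_1,t_3)$ cannot add up to this much. Set $h_0=(BR^{20})^b$.

*Steps with $h_t<h_0$.* If $B\ge R$, Lemma B.3 bounds their sum by

$$\min\{h_0,X\}^{1/2}R^C\big(T+T^{-\gamma}X^{1/2}\big)\le R^CT^{-\gamma}X.$$

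If $B<R$, the trivial bound $Th_0$ gives the same conclusion.

*Steps with $h\le h_t<2h$, for a dyadic multiple $h$ of $h_0$.* If this class is nonempty, (B.7) shows that some band has $x_j\in[hR^7,2hR^7]$. Let $t<t'$ be two steps in the class with $\tau(t,t')\le hR$. By (B.2) and (B.5), the noise injected at $t$ is still present at $t'$:

$$L_{t'}\ge E_j(t+1)/2\ge c\,s_t^2\,x_j^{1/b-2}R^{-2}.$$

Consequently,

$$s_{t'}^2=\frac{h_{t'}^2L_{t'}}B\ge c\,\frac{h^{1/b}}{BR^{16}}\,s_t^2\ge2s_t^2 .$$

Within the class, $s_t^2$ lies between $E(0)/(2B)$ and the bound in (B.7). The ratio of these is polynomial in $T$. A clock window of length $hR$ therefore contains $O(\log T)$ steps of the class.

At most $3\tau_*/(hR)$ windows cover $[t_1,t_3)$, so the class contributes at most $C\tau_*\log T/R$. There are $O(\log T)$ classes. Adding all contributions, including $Th_*$,

$$\tau(t_1,t_3)\le R^CT^{-\gamma}X+C\tau_*\log^2T/R<\tau_* .$$

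This contradiction proves (B.1), and with it Part 1 of Theorem 1. ∎

## Appendix C. Attaining the Long-Step Bound

We construct a preset schedule with $L_T\le R^C\min\{N,K_{\rm long}\}^{-p}$ whp. In this appendix, $\lesssim$ hides fixed powers of $\log T$. From (A.3), for $S\ge c$ and $i\ge0$,

$$\#\{k:\mu_k\ge1/S\}\le CS^{1/b},\qquad\sum_{\mu_k<1/S}\mu_k^2e^{-\mu_kSi}\le C\big(S(i+1)\big)^{-2+1/b}. \tag{C.1}$$

The second bound holds for all $S>0$.

We use the fractal Chebyshev schedule of [9, Section 3]. For an interval $[1/S,R/S]$ and $n$ a power of two, it orders the reciprocals of the $n$ Chebyshev nodes so that, on that interval:

- every product of consecutive factors $1-\eta_i\mu$ has modulus at most $R$;
- the full product has modulus at most $2e^{-cn/\sqrt R}$.

Take $n\asymp\sqrt R\log T$ with a large constant. All steps lie in $[S/R,S]$, and the largest is at least $S/2$.

Let $S_j=R^j/(2C_0)$. Let $J$ be the largest integer with $S_J\le\min\{(B/R^{16})^b,T^2/R\}$, so that $J=O(1/\varrho)$. Suppose first that $J\ge1$, and put $\vartheta=S_J^{1/b}/B\le R^{-16}$.

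Define cycles recursively. The cycle $\mathcal C_0$ is empty. The cycle $\mathcal C_j$ runs $\mathcal C_{j-1}$ once. It then takes the $n$ fractal steps for $[1/S_j,1/S_{j-1}]$, running $\mathcal C_{j-1}$ after each of them. For a vector of moments put

$$D_j=R^4\sum_{\mu_k\ge1/S_j}\frac{m_k}{(\mu_kS_j)^2}+\sum_{\mu_k<1/S_j}m_k .$$

**Lemma C.** *Let $j\le J$, and run $\mathcal C_j$ from moments with $D_j=D$. Its total noise $\nu=\sum_t\eta_t^2\mathcal L_t$ and final moments $m'$ satisfy*

$$\nu\lesssim RS_j^2D,\qquad\sum_{\mu_k\ge1/S_j}m_k'\lesssim R^5\vartheta D .$$

*Proof.* The case $j=0$ is trivial. For $j\ge1$, let $E$ be the total moment of the modes with $\mu_k\ge1/S_{j-1}$, and $Z$ that of the other modes.

On the latter, lower-level steps have multipliers in $[0,1]$, and any run of level-$j$ steps has multiplier at most $R$ in modulus. By (A.2) and (C.1), with $\nu$ the noise accumulated so far,

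$$Z\le D+CR^4\vartheta\,\nu/S_j^2 . \tag{C.2}$$

Thus $Z\le2D$ as long as $\nu\lesssim RS_j^2D$.

The first call to $\mathcal C_{j-1}$ starts with $D_{j-1}\le2R^2D$. By induction, it adds $\lesssim RS_j^2D$ to $\nu$ and leaves $E\lesssim R^7\vartheta D$. In particular $E\le R^{-8}D$.

Suppose $E\le R^{-8}D$ and $Z\le2D$ before a level-$j$ step. The step adds at most $3S_j^2D$ to $\nu$. Afterwards, each mode counted in $E$ has $m_k^+/\mu_k^2\le S_j^2(m_k+6D/B)$. Hence

$$D_{j-1}\le R^6(R^{-8}+C\vartheta)D+2D\le3D .$$

The following call to $\mathcal C_{j-1}$ adds $\lesssim S_j^2D$ to $\nu$. It leaves $E\lesssim R^5\vartheta D$, which restores the hypothesis.

Since $n\le R$, the total noise stays $\lesssim RS_j^2D$ throughout. For modes in $[1/S_j,1/S_{j-1})$, the full Chebyshev product reduces the initial contribution below $\vartheta D$. Their noise is bounded by the last term of (C.2), which is $\lesssim R^5\vartheta D$. ∎

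Repeat $\mathcal C_J$ as often as $T$ steps allow, and then use zero steps. Write $S=S_J$, and let $D^{(i)}$ be the value of $D_J$ after $i$ cycles. In each cycle, the squared multiplier of a mode with $\mu_k<1/S$ is at most $e^{-\mu_kS}$. Lemma C and (C.1) give

$$D^{(i)}\le F_i+o(1)\sum_{l<i}(i-l)^{-2+1/b}D^{(l)},\qquad F_i=CR^4\mathcal A\big(S(i+1)\big). \tag{C.3}$$

The function $x\mathcal A(x)$ is nondecreasing, so $F_l\le F_i\,(i+1)/(l+1)$ for $l<i$. Since $b>1$,

$$\sup_i\sum_{l<i}(i-l)^{-2+1/b}\,\frac{i+1}{l+1}<\infty .$$

Induction gives $D^{(i)}\le2F_i$. By Lemma C, the expected loss after $i\ge1$ cycles is at most $CF_i$.

A cycle has length at most $(n+1)^J\lesssim S^{1/2}$, which is $o(T)$. The number $I$ of completed cycles therefore satisfies $IS\ge R^{-C}K_{\rm long}^b$. Lemma A(1) and Markov's inequality give the required bound.

If $J<1$, then $B\le R^C$, and we use a small constant step $S$. Treat each step as a cycle, with $D^{(i)}=\mathcal L_i$. By (A.2) and (C.1), inequality (C.3) holds with $CS^{1/b}$ in place of $o(1)$. The same induction applies, with $I=T$. ∎

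## Appendix D. Attaining the Steering Bound

It remains to achieve $L_T\le R^C\min\{N,\varepsilon^2T\}^{-p}$ whp when $\varepsilon^2T>K_{\rm long}$. We may assume $\varepsilon\le1/2$. Put

$$K=\min\{N,\varepsilon^2T\}/R^{16},\qquad\mathcal E=R^7K^{-p}.$$

### D.1 The Rule

**Reference.** For the first $\lfloor T/4\rfloor$ batches, take zero steps. On these data, regress the labels on the top $\lfloor K\rfloor$ eigenfeatures of $H$, and call the result $\tilde w$. Let $\Delta=H^{1/2}(\tilde w-w^*)$, padded with a final zero.

The part of the label omitted from this regression is an independent Gaussian of variance at most $C\mathcal A(K^b)$. The Gaussian least-squares formula therefore gives $\mathbb E|\Delta|^2\le C\mathcal A(K^b)$. By Lemma A, whp

$$\mathcal A(K^b)+|\Delta|^2\le\mathcal E/R^6,\qquad\sigma\ge T^{-C}. \tag{D.1}$$

Condition on this event.

**Schedule.** Call the batch *large* if $B\ge R^{10}$. In that case, let $\Pi$ project onto the coordinates with $\mu_k<1/R$. Otherwise let $\Pi=I$. The rule keeps a real counter $\kappa$, initially $K$, and uses

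$$\iota=\varepsilon^2R^{-14},\qquad\rho(\kappa)=\varepsilon R^{-13}\kappa^{b-1}\sqrt{\mathcal E},\qquad D(\kappa)=\Pi(I+\kappa^{2b}M^2)^{-1}.$$

**Rounds.** While $\kappa\ge2$, a round uses three batches at the same iterate. The step is zero on the first two.

1. Let $\ell$ be the mean squared residual of the first batch, and write $\rho=\rho(\kappa)$. Set $\bar s=\min\{\rho,\sqrt{R\ell/B}\}$ if the batch is large, and $\bar s=\rho$ otherwise. The round is *active* if $\bar s=\rho$. Put $\kappa'=\kappa-\iota$ in an active round and $\kappa'=\kappa$ otherwise.
2. Let $\zeta'$ and $\zeta$ come from the second and third batches, and put $\tilde v=MD(\kappa')(u-\Delta)$. Set $\omega=\operatorname{sign}\langle\tilde v,\zeta-\zeta'\rangle$ in an active round and $\omega=0$ otherwise.
3. On the third batch take $\eta=\bar s(1+\varepsilon\omega)B/|e|$, so that $s=\bar s(1+\varepsilon\omega)$. Replace $\kappa$ by $\kappa'$.

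This rule has depth $\varepsilon$. It does not use the teacher: $\tilde v$ is a function of $H$ and $w-\tilde w$, and $\langle\tilde v,\zeta\rangle=B\langle H^{-1/2}\tilde v,g\rangle/|e|$.

For large batches, whp every batch is *typical*, meaning $B/2\le\chi^2\le2B$ and $|M^{1/2}\xi|\le R$.

### D.2 Inactive Runs Are Short

Inactive rounds occur only for large batches. If such a round is typical, then $\tilde\eta\asymp\sqrt R$. By (A.1), the new first coordinate $u_1^+$ is Gaussian given $\chi$, with $L^2$ norm at least $c\max\{\sqrt R|u_1|,|u|/\sqrt B\}$.

Every Gaussian $Z$ satisfies $\mathbb E|Z|^{-1/2}\le C\|Z\|_2^{-1/2}$. Using $|u|\ge\sigma$, we obtain

$$\mathbb E\big[|u_1^+|^{-1/2};\ \text{typical and inactive}\big]\le\min\{\tfrac12|u_1|^{-1/2},\,T^C\}.$$

A typical round can be inactive only if $|u|\le\rho\sqrt B\le T^C$. By iteration and Markov's inequality, a given run of $R+1$ rounds is typical and inactive with probability at most $T^C2^{-R}$.

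Whp no such run occurs. The counter then finishes within $6R^{15}K/\varepsilon^2\le T/4$ batches.

### D.3 The Potential

Let $V=\langle u,D(\kappa)u\rangle$. Initially $V\le2\mathcal A(K^b)\le2\mathcal E/R^6$. Stop the analysis if $V>\mathcal E$, if an inactive run exceeds $R$ rounds, or, for large batches, if a first batch is atypical.

Consider a round before stopping, and condition on its first batch. Write $D'=D(\kappa')$, $v=MD'u$ and $P=M^2D'$. From (A.1),

$$\mathbb EV^+\le\langle u,D'u\rangle-2\bar s\,\mathbb E\chi\,\langle v,\hat u\rangle-2\varepsilon\bar s\,\mathbb E[\omega\langle v,\zeta\rangle]+4\bar s^2\big(B\langle\hat u,P\hat u\rangle+\operatorname{tr}P\big). \tag{D.2}$$

*Drift and noise.* We have $\langle v,\hat u\rangle\ge0$ and $\operatorname{tr}P\le C\kappa^{1-2b}$. If the batch is not large, then $B\langle\hat u,P\hat u\rangle\le R^{10}\operatorname{tr}P$.

If it is large, then $\langle\hat u,P\hat u\rangle\le\langle v,\hat u\rangle/(R|u|)$ and $\bar s\sqrt B\le\sqrt{2R}\,|u|$. The second term of (D.2) then absorbs $4\bar s^2B\langle\hat u,P\hat u\rangle$.

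In both cases, the second and fourth terms total at most

$$CR^{10}\rho^2\kappa^{1-2b}=C\iota\mathcal E/(R^2\kappa).$$

*Steering.* In an active round, exchanging $\zeta$ and $\zeta'$ gives

$$\mathbb E[\omega\langle v,\zeta\rangle]=\tfrac12\mathbb E[\omega\langle v,\zeta-\zeta'\rangle]\ge c|\tilde v|-C|v-\tilde v|\ge c|v|-C\kappa^{-b}|\Delta| .$$

Here we used $\mathbb E|\langle z,\zeta-\zeta'\rangle|\asymp|z|$, uniformly in $B$. This holds because the radial and Gaussian parts of $\zeta-\zeta'$ are independent and symmetric, and $\mathbb E|\chi-\chi'|\asymp1$.

*Moving the counter.* We have $D'-D(\kappa)\preceq C\iota\kappa^{2b-1}M^2D'^2$ and $|v|\le C\kappa^{-b}\sqrt{\mathcal E}$. Therefore

$$\langle u,D'u\rangle-V\le C\iota\kappa^{2b-1}|v|^2\le C\varepsilon\rho|v|/R .$$

The steering gain $2c\varepsilon\rho|v|$ pays for this. By (D.1), the remaining error $C\varepsilon\rho\kappa^{-b}|\Delta|$ is at most $C\iota\mathcal E/(R^2\kappa)$.

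Every round thus satisfies

$$\mathbb EV^+\le V+C\iota\mathcal E/(R^2\kappa).$$

Each value of the counter is used at most $R+1$ times, so these increments total at most $C\mathcal E\log T/R$. Markov's inequality for the stopped process shows that whp $V\le\mathcal E$ throughout. In particular,

$$|\Pi u|\le C\kappa^b\sqrt{\mathcal E}. \tag{D.3}$$

If the batch is not large, the loss is at most $C\mathcal E$ when the counter finishes. Zero steps then complete the run.

### D.4 Damping the Sharp Modes

For large batches, put

$$Z=|M^{-1/2}(I-\Pi)u|,\qquad\Phi(\kappa)=R^2\rho(\kappa)\sqrt B+R\kappa^b\sqrt{\mathcal E}.$$

Note that $Z/\sqrt R\le|(I-\Pi)u|\le CZ$. We claim that $Z\le2\Phi$ throughout, on the events above. This holds initially, because $|u(0)|^2\le CK^b\mathcal A(K^b)$.

A round raises $Z$ by at most $C\rho\sqrt B$. It lowers $\Phi$ by at most

$$C\iota\Phi/\kappa\le C\rho\sqrt B/R^{12}+C\rho=o(\rho\sqrt B/R).$$

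These bounds preserve the claim when $Z<\Phi$.

If $Z\ge\Phi$, then (D.3) gives $R^{3/2}\rho\sqrt B\le|u|\le CZ$. The round is active, and $c\rho\sqrt B/Z\le\tilde\eta\le1/\mu_1$. By (A.1) and $\sqrt B\ge R^5$,

$$Z^+\le(1-\tilde\eta/R)Z+2\rho R\le Z-c\rho\sqrt B/R .$$

So $Z$ falls faster than $2\Phi$, and the claim is again preserved.

When the counter finishes, $|\Pi u|^2\le C\mathcal E$ and $|u|^2\le CR^2B\mathcal E$. Take $\lceil R^2\rceil$ steps of size $1/(2C_0)$, and then zero steps.

By (A.2), the expected loss stays below $CR^2B\mathcal E$ during these steps, so they inject total noise at most $CR^4\mathcal E$. They multiply the existing energy of the modes outside $\Pi$ by at most $e^{-cR}$, and they do not amplify the other modes. By Markov's inequality, whp $L_T\le R^5\mathcal E$.

Choosing $\varrho$ small enough that $R^C\le T^\delta$ in Appendices C and D proves Part 2 of Theorem 1. ∎
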